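# Cubic Isotropic Rounding from Conditional Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of two statements.

1. A convex body in $\mathbb R^n$, given by a membership oracle and lying between known concentric balls of radii $r\le R$, can be put in near-isotropic position with $n^3\log^{O(1)}(2+nR/r)$ queries. This implies both convex-body rounding theorems of [ACO26]: $\widetilde O(n^{13/4})$ in general and $\widetilde O(n^3)$ under symmetry. The general cubic bound was first proved in [LPST26]. Our proof needs no cooling schedule, warm start, kinetic sampler, or earlier rounding algorithm.
2. If the body contains the unit ball and $T\ge n$, then the mean and covariance of $N(0,TI)$ restricted to it can be estimated to any fixed relative accuracy with $\widetilde O(n^2T)$ queries. This is the main step. The covariance is obtained by averaging polylogarithmically many conditional covariances.

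**Contents.** 1 Introduction · 2 Preliminaries · 3 Overview · 4 Moments of a Restricted Gaussian · 5 Rounding a General Body

## 1 Introduction

Randomized volume algorithms, beginning with [DFK91], access a convex body $K\subseteq\mathbb R^n$ by asking whether chosen points lie in it. They first *round* $K$, that is, find coordinates in which its covariance is close to the identity, and then estimate the volume in those coordinates. We count only membership queries, and allow exact real arithmetic between them. The notation $\widetilde O$ hides polylogarithmic factors.

The manuscript [ACO26] rounds a general body with $\widetilde O(n^{13/4})$ queries (its Theorem 1). By a second algorithm, it rounds a symmetric body with $\widetilde O(n^3)$ queries (its Theorem 2). The following statement contains both, with the same accuracy and failure guarantees.

**Theorem 1.** *Let $K\subseteq\mathbb R^n$ be a convex body given by a membership oracle, with $B(x_0,r)\subseteq K\subseteq B(x_0,R)$ for known $x_0,r,R$, and let $\beta\in(0,1)$. On every execution,* ROUND *(Figure 2) uses*
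$$O\Big(n^3\log^{O(1)}\Big(2+\frac{nR}{r\beta}\Big)\Big)$$
*queries. It outputs a positive definite matrix $\widehat M$ and an invertible affine map $\mathcal T$. With probability at least $1-\beta$:*

1. *$0.99\,\widehat M\preceq \mathbb E_{x\sim K}[xx^\top]\preceq1.01\,\widehat M$;*
2. *the uniform law on $\mathcal T(K)$ has covariance between $I/1.01$ and $1.01I$, and its mean has norm at most $1/250$;*
3. *$B(0,0.99)\subseteq\mathcal T(K)$ and $\mathbb E_{x\sim\mathcal T(K)}\|x\|^2\le1.02n$.*

The usual consequence for volume follows.

**Corollary 1.1.** *For $K$ as in Theorem 1 and $\varepsilon\in(0,1)$, the volume of $K$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, using $O(n^3\log^{O(1)}(2+nR/r)+n^3\varepsilon^{-2}\log^{O(1)}(2n/\varepsilon))$ queries.*

### 1.1 Earlier Rounding Algorithms

Jia, Laddha, Lee and Vempala [JLLV26] round an already well-rounded body with $\widetilde O(n^3)$ queries, and a general body with $\widetilde O(n^{3.5})$. Kook and Vempala [KV25] extend this to log-concave densities. Both algorithms of [ACO26] call the latter routine at every step of a path of restricted Gaussians, a family used for cooling in [CV18].

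Liu, Peng, Stepin and Tang [LPST26] then proved the cubic bound for all bodies, with a lower bound that matches it up to logarithms. Their upper bound rests on a new sampler, which simulates reflected kinetic dynamics and is analyzed through a relaxation estimate of Eberle and Lörler. It also uses a warm-start construction, matrix concentration for Markov chains, an extension of the subspace-growing method of [JLLV26], and a bound on $\operatorname{tr}\mathrm{Cov}^{1/2}$ after a cooling step.

The exponent in Theorem 1 is therefore theirs. Our contribution is a proof that uses none of those components. We treat convex bodies only, and do not reprove the extensions to general log-concave densities in [ACO26, LPST26].

### 1.2 Sampling and Isoperimetry

We use two deep geometric results: Klartag's bound on the Poincaré constant [Kla23] and Paouris' inequality [Pao06]. A polylogarithmic Poincaré bound and Paouris' inequality are also inputs to [ACO26].

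Several ideas below come from earlier work.

- Lemma 4.2 is a membership-query version of the sampler of Gopi, Lee and Liu [GLL22], which builds on the proximal sampler of [LST21].
- Lemma 2.5 is known [CCSW22, KO24].
- Softening the boundary by a gauge penalty goes back to [AK91]. The averaging of rejection costs in Lemma 4.3 is in the spirit of [KVZ24].
- The covariance of a point given a Gaussian observation of it is the central object of stochastic localization [Eld13]. Improving a covariance estimate together with a known inner ellipsoid is the strategy of [JLLV26].
- The use of Paouris' inequality under a change of measure, and the comparison in Lemma 5.2, follow [ACO26].

All lemmas are proved here. Only the standard results labeled as Facts, and the volume algorithm for Corollary 1.1, are quoted.

## 2 Preliminaries

**General notation.** Convex bodies are compact. For $S\succ0$, put $\|x\|_S=(x^\top S^{-1}x)^{1/2}$ and $\mathcal E(z,S)=\{x:\|x-z\|_S\le1\}$. This ellipsoid has support function $w\mapsto\langle w,z\rangle+(w^\top Sw)^{1/2}$. We write $A\approx_\alpha B$ for $\alpha^{-1}B\preceq A\preceq\alpha B$. A law $\mu$ has mean $m_\mu$ and covariance $C_\mu$. Finally, $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

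### 2.1 Moment Matrices

Let $\mathcal M(m,C)$ be the $(n+1)\times(n+1)$ matrix of the quadratic form
$$(w,b)\mapsto w^\top Cw+(\langle w,m\rangle+b)^2 .$$
Then $\mathcal M_\mu:=\mathcal M(m_\mu,C_\mu)$ records $\mathbb E_\mu f^2$ for every affine function $f$, and its upper left block is $\mathbb E_\mu[xx^\top]$. Affine changes of coordinates act on these matrices by congruence, so they preserve $\approx_\alpha$. One such matrix measures the errors in both the mean and the covariance.

**Lemma 2.1.** *Let $C,\widehat C\succ0$ and $0<\eta\le1/10$.*

*(a) If $\widehat C\approx_{1+\eta}C$ and $\|\widehat m-m\|_C\le\eta$, then $\mathcal M(\widehat m,\widehat C)\approx_{1+O(\eta)}\mathcal M(m,C)$.*

*(b) If $\mathcal M(\widehat m,\widehat C)\approx_{1+\eta}\mathcal M(m,C)$, then $\widehat C\approx_{1+\eta}C$ and $\|\widehat m-m\|_{\widehat C}^2\le2\eta$.*

*Proof.* (a) The form is the squared length of $((w^\top Cw)^{1/2},\langle w,m\rangle+b)\in\mathbb R^2$. Each coordinate changes by at most $\eta(w^\top Cw)^{1/2}$.

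(b) Minimizing both forms over $b$ gives the first claim. Taking $b=-\langle w,\widehat m\rangle$ gives $\langle w,m-\widehat m\rangle^2\le(1+\eta)w^\top\widehat Cw-w^\top Cw\le2\eta\,w^\top\widehat Cw$. ∎

### 2.2 Probability

We use Pinsker's inequality and the entropy inequality
$$\mathbb E_pf\le \mathrm{KL}(p\|q)+\log\mathbb E_qe^f. \tag{2.1}$$

**Fact 2.2** (Gaussian concentration [BGL14]). *If $g$ is a Gaussian law with covariance at most $tI$ and $f$ is $G$-Lipschitz, then $\mathbb E_ge^{f-\mathbb E_gf}\le e^{G^2t/2}$ and $\mathbb P_g(f-\mathbb E_gf>1)\le e^{-1/(2G^2t)}$.*

**Fact 2.3** (Matrix Chernoff [Tro15]). *Let $W_1,\dots,W_k$ be i.i.d. $n\times n$ matrices with $0\prec W_i\preceq b\,\mathbb EW_1$, and let $\eta\in(0,1)$. Then $\frac1k\sum_iW_i\approx_{1+\eta}\mathbb EW_1$ except with probability $2n\,e^{-\Omega(\eta^2k/b)}$.*

### 2.3 Log-Concave Distributions

**Fact 2.4.** *Let $X$ have a log-concave density $\mu$ on $\mathbb R^n$, with mean $m$ and covariance $C$.*

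*(i) The support of $\mu$ contains $\mathcal E(m,C/9)$* [LV07, Lemmas 5.5 and 5.12]. *If $\mu$ is uniform on a convex body, the support contains $\mathcal E(m,C)$* [KLS95, Theorem 4.1].

*(ii) For every affine map $A$ and integer $k\ge1$, $(\mathbb E\|A(X)\|^k)^{1/k}\le2k\,\mathbb E\|A(X)\|$* [LV07, Theorem 5.22].

*(iii) For a universal $c_0$ and all $v\ge\sqrt n$, $\mathbb P(\|X-m\|_C\ge c_0v)\le e^{-v}$* [Pao06].

*(iv) For some $\kappa=\kappa_n$ with $1\le\kappa=O(\log 2n)$, every smooth $f$ satisfies $\operatorname{Var}_\mu f\le\kappa\|C\|_{\rm op}\,\mathbb E_\mu\|\nabla f\|^2$* [Kla23].

*(v) If $\mu(x)e^{\|x\|^2/(2t)}$ is log-concave, then $C\preceq tI$, and $\operatorname{Ent}_\mu f\le\frac t2\,\mathbb E_\mu[\|\nabla f\|^2/f]$ for smooth $f>0$* (Brascamp–Lieb and Bakry–Émery; see [BGL14]).

*(vi) For $\eta,\delta\in(0,1/2)$, the empirical mean and covariance of $n\,(\log(3n)/(\eta\delta))^{O(1)}$ or more independent samples satisfy $\|\widehat m-m\|_C\le\eta$ and $\widehat C\approx_{1+\eta}C$ with probability at least $1-\delta$* ([Rud99], combined with (ii) and Markov's inequality).

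### 2.4 Adding and Removing Gaussian Noise

Let $X\sim\mu$ and $Y=X+\xi$, where $\xi\sim N(0,hI)$ is independent of $X$. Let $\mu_y$ be the law of $X$ given $Y=y$. Let $P$ be the Markov kernel that adds the noise $\xi$ to its input, obtaining $y$, and then draws from $\mu_y$. It preserves $\mu$, and it contracts at the following rates.

**Lemma 2.5.** *(a) Suppose $\operatorname{Var}_\mu u\le t\,\mathbb E_\mu\|\nabla u\|^2$ for all smooth $u$. Then every $f\in L^2(\mu)$ satisfies*
$$\operatorname{Var}\mathbb E[f(X)\mid Y]\le\frac t{t+h}\operatorname{Var}f(X),$$
*and $P$ has norm at most $t/(t+h)$ on the mean-zero functions in $L^2(\mu)$.*

*(b) If $\mu$ satisfies the hypothesis of Fact 2.4(v), then $\mathrm{KL}(pP\|\mu)\le\frac t{t+h}\mathrm{KL}(p\|\mu)$ for every law $p$.*

*Proof.* For bounded $\varphi$, put $u(x)=\mathbb E\varphi(x+\xi)$. Then $u(X)=\mathbb E[\varphi(Y)\mid X]$ and $\nabla u(x)=\mathbb E[\varphi(x+\xi)\xi]/h$.

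(a) Cauchy–Schwarz gives $\|\nabla u(x)\|^2\le\operatorname{Var}\varphi(x+\xi)/h$. By the law of total variance,
$$\operatorname{Var}u(X)\le\tfrac th\big(\operatorname{Var}\varphi(Y)-\operatorname{Var}u(X)\big).$$
So the map $\varphi\mapsto u$ has squared norm at most $t/(t+h)$ on mean-zero functions. The same holds for its adjoint $f\mapsto\mathbb E[f(X)\mid Y]$, and $P$ is the composition of the two.

(b) Let $\varphi>0$. Apply (2.1) to linear functions, with $q=N(0,hI)$ and its reweighting by $\varphi(x+\cdot)$. This gives $\|\nabla u(x)\|^2/u(x)\le\frac2h\operatorname{Ent}\varphi(x+\xi)$. By Fact 2.4(v) and the chain rule for entropy,
$$\operatorname{Ent}u(X)\le\tfrac th\big(\operatorname{Ent}\varphi(Y)-\operatorname{Ent}u(X)\big).$$
This extends to unbounded $\varphi$ by truncation. Take $\varphi=d(p*q)/d(\mu*q)$. Then $u=d(pP)/d\mu$, and $\operatorname{Ent}\varphi(Y)\le\mathrm{KL}(p\|\mu)$ by data processing. ∎

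## 3 Overview

Suppose $B(0,1)\subseteq K$, and let $\nu$ be $N(0,TI)$ restricted to $K$, with $T=\widetilde O(n)$. The algorithm estimates the mean and covariance of $\nu$, changes coordinates to normalize them, and repeats with the same $T$. Three observations explain why this works.

**One sample costs $\widetilde O(n^2T)$.** The constraint $x\in K$ can be replaced by an $O(n)$-Lipschitz penalty that leaves at least half of the mass in $K$. A Gaussian of variance $T$ with a $G$-Lipschitz penalty can be sampled from a cold start with $\widetilde O(G^2T)$ queries. So we can afford polylogarithmically many independent samples from $\nu$.

**That many samples suffice.** Work in coordinates where the current covariance guess is $I$. Add Gaussian noise of variance $\tau=\widetilde O(1)$ to a sample $X\sim\nu$, obtaining $Y$. The law of $X$ given $Y$ is a restricted Gaussian of variance at most $\tau$. Its samples cost only $\widetilde O(n^2)$ each, so we can estimate its entire covariance. By Lemma 2.5, if $C_\nu\preceq uI$, then
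$$\frac{C_\nu}{1+\kappa u/\tau}\preceq\mathbb E\operatorname{Cov}(X\mid Y)\preceq C_\nu .$$
For $\tau$ a large multiple of $\kappa$, this expectation yields a better guess. Each conditional covariance is at most $\tau I$, so polylogarithmically many values of $Y$ estimate the expectation well enough.

**Normalizing $\nu$ makes progress on $K$.** Let $\rho^2=\mathbb E_{x\sim K}\|x\|^2$. The uniform law has relative entropy at most $\rho^2/(2T)$ with respect to $\nu$. By Paouris' inequality, normalizing $\nu$ therefore replaces $\rho$ by $O(\sqrt n+\rho^2/T)$. This is a contraction when $\sqrt n\ll\rho\ll T$. For larger $\rho$, we apply the same argument to a shrunken copy of $K$. Once $\rho=O(\sqrt n)$, the Gaussian factor is negligible.

## 4 Moments of a Restricted Gaussian

Throughout this section, $K\supseteq B(0,1)$ is a convex body, $T\ge n$, and
$$Q(x)=\frac{\|x\|^2}{2T},\qquad Z=\int_Ke^{-Q},\qquad \nu=Z^{-1}e^{-Q}\mathbf 1_K,\qquad\lambda=\log(3T).$$

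**Proposition 4.1.** *Fix $\varepsilon>0$. Given $T$, a membership oracle for $K$, and $\delta\in(0,1)$, one can compute $\widehat m$ and $\widehat C\succ0$ such that $\mathcal M(\widehat m,\widehat C)\approx_{1+\varepsilon}\mathcal M_\nu$ with probability at least $1-\delta$. Every execution uses $O_\varepsilon(n^2T\lambda^{O(1)}\log(2/\delta))$ queries.*

Section 4.1 gives the sampler. Section 4.2 analyzes the estimator with exact samples, and Section 4.3 combines the two.

### 4.1 Sampling from a Cold Start

We begin with the unconstrained problem.

**Lemma 4.2.** *Let $G,t,D\ge1$ and $\delta\in(0,1/2)$. Let $V:\mathbb R^n\to[0,\infty)$ be convex and $G$-Lipschitz, with $V(0)=0$. Let $g=N(a,S)$ be known, with $0\prec S\preceq tI$ and $\|a\|\le D$. One can sample within total variation $\delta$ of $\mu\propto e^{-V}g$ using at most $O(G^2t\log^3(nGtD/\delta))$ tests of the form "is $V(x)\le b$?".*

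*Proof.* Let $\ell$ be a sufficiently large constant multiple of $\log(nGtD/\delta)$, rounded up to an integer. Set
$$h=\frac1{G^2\ell},\qquad N_0=\lceil(1+t/h)\ell\rceil=O(G^2t\ell^2).$$
Start from $g$ and take $N_0$ steps of the kernel $P$. By Fact 2.2,
$$\mathrm{KL}(g\|\mu)=\mathbb E_gV+\log\mathbb E_ge^{-V}\le G^2t/2 .$$
By Lemma 2.5(b) and Pinsker's inequality, the final law is within total variation $G\sqrt t\,e^{-\ell/2}$ of $\mu$.

Each step requires a draw from $\mu_y\propto e^{-V}g_y$. Here $g_y$ is an explicit Gaussian with mean $a+S(S+hI)^{-1}(y-a)$ and covariance at most $hI$. Let $v=\mathbb E_{g_y}V$. For every $y$, Fact 2.2 shows that each of the events $V>v+1$ and $V<v-1$ has $g_y$-probability at most $e^{-\ell/2}$.

Draw a pilot point $x'\sim g_y$, and compute $b=\lceil V(x')\rceil-3$ by binary search. Except with probability $2e^{-\ell/2}$, we have $v-4\le b\le v-1$. Then draw independent pairs $x\sim g_y$ and $E\sim\mathrm{Exp}(1)$, and accept the first $x$ with $V(x)\le b+E$. Each trial succeeds with probability at least $e^{-6}$. We allow $500\ell$ trials, which suffices except with probability $e^{-\ell}$.

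The accepted point has density proportional to $\min(1,e^{b-V})g_y$. This function is at most $e^{b-V}g_y$, with equality where $V\ge b$. The total variation distance from $\mu_y$ is therefore at most
$$\mu_y(V<b)\le\frac{\mathbb E_{g_y}[e^{v-V}\mathbf 1_{V<v-1}]}{\mathbb E_{g_y}e^{v-V}}\le\big(\mathbb E_{g_y}e^{2(v-V)}\big)^{1/2}e^{-\ell/4}\le e^{1/\ell-\ell/4}.$$
We used Jensen's inequality for the denominator, and Cauchy–Schwarz with Fact 2.2 for the numerator.

It remains to limit the binary search. The mean of $g_y$ is no farther from $a$ than $y$ is. The run draws $O(N_0\ell)$ centered Gaussian vectors, and each has norm above $e^\ell$ with probability at most $nte^{-2\ell}$. If none does, every pilot satisfies
$$V(x')\le G\big(D+(2N_0+1)e^\ell\big)\le e^{2\ell}.$$
So we search only in $[0,e^{2\ell}]$, and output $0$ if a search or a rejection loop fails. Each step then costs $O(\ell)$ tests. The errors sum to at most $(nGt\ell)^{O(1)}e^{-\ell/4}\le\delta$. ∎

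We now replace the constraint by a penalty. For $z\in\operatorname{int}K$ and $\Gamma>0$, put
$$K_u=z+(1+u)(K-z),\qquad V(x)=\Gamma\cdot\min\{u\ge0:x\in K_u\}. \tag{4.1}$$
Thus $V(x)=\Gamma(\gamma(x-z)-1)_+$, where $\gamma$ is the gauge of $K-z$. The function $V$ is convex and vanishes on $K$. It is $(\Gamma/\sigma)$-Lipschitz in any coordinates in which $K$ contains a ball of radius $\sigma$ about $z$. One membership query decides whether $V(x)\le b$.

For $S\succ0$, let $\nu_y$ denote the law of $X\sim\nu$ given $Y=X+N(0,S)=y$:
$$\nu_y(x)\propto e^{-Q(x)-\|x-y\|_S^2/2}\,\mathbf 1_K(x).$$
Define $\widetilde\nu$ and $\widetilde\nu_y$ by replacing $\mathbf 1_K$ with $e^{-V}$ and renormalizing. Drawing from these laws until the point lies in $K$ gives exact samples from $\nu$ and $\nu_y$. The next lemma bounds the cost of doing so.

**Lemma 4.3.** *If $\Gamma\ge2(n+Q(z))$, then $1/\widetilde\nu(K)\le2$ and $\mathbb E[1/\widetilde\nu_Y(K)]\le2$.*

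*Proof.* Let $x_u=z+(1+u)(x-z)$. Since $Q$ is convex and nonnegative, $Q(x)\le Q(x_u)+uQ(z)$. Hence
$$\int_{K_u}e^{-Q}\le(1+u)^ne^{uQ(z)}Z\le e^{\Gamma u/2}Z .$$
As $e^{-V}=\int_0^\infty\Gamma e^{-\Gamma u}\mathbf 1_{K_u}\,du$, we obtain $\int e^{-V-Q}\le2Z$. This is the first claim.

Let $A$ and $\widetilde A$ be the convolutions of $e^{-Q}\mathbf 1_K$ and $e^{-V-Q}$ with $N(0,S)$. Then $Y$ has density $A/Z$, and $\widetilde\nu_y(K)=A(y)/\widetilde A(y)$. So $\mathbb E[1/\widetilde\nu_Y(K)]=Z^{-1}\int\widetilde A\le2$. ∎

### 4.2 Averaging Conditional Covariances

The identity matrix is a polynomially accurate first guess for $C_\nu$.

**Lemma 4.4.** *We have $\|m_\nu\|_{C_\nu}\le4n$ and $I/(16n^2)\preceq C_\nu\preceq TI$.*

*Proof.* The upper bound on $C_\nu$ is Fact 2.4(v). Let $\|v\|\le1$ and $s=1/(2n)$. For $X\sim\nu$, put $X'=(1-s)X+sv\in K$. Convexity gives $Q(X')\le Q(X)+1/4$, so the density of $X'$ is at most $(1-s)^{-n}e^{1/4}\nu\le3\nu$. For every $w$,
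$$s^2\langle w,v-m_\nu\rangle^2=\big(\mathbb E\langle w,X'-m_\nu\rangle\big)^2\le3\,w^\top C_\nu w .$$
Thus $\|v-m_\nu\|_{C_\nu}\le4n$. Taking $v=0$ bounds the mean. Using both $v$ and $-v$ gives $\|v\|_{C_\nu}\le4n$, which is the lower bound on $C_\nu$. ∎

Fix a small constant $\eta\in(0,1/100]$, on which implicit constants in the rest of this section may depend. Set $\tau=\kappa/\eta$. Choose integers
$$J=\Theta(\lambda),\qquad k=\Theta(\tau\lambda),\qquad N=O(n\lambda^{O(1)}),$$
in this order, each sufficiently large.

> **MOMENTS$(K,T)$**
>
> The noise and the laws $\nu_y$ always use $S=\tau\Sigma$ for the current $\Sigma$.
>
> 1. Set $\Sigma=I$ and $z=0$.
> 2. Repeat for $J$ rounds:
>    - Independently for $i=1,\dots,k$, draw $X_i\sim\nu$ and set $Y_i=X_i+N(0,\tau\Sigma)$. Let $m_i,C_i$ be the empirical mean and covariance of $N$ independent samples from $\nu_{Y_i}$.
>    - Set $\Sigma\leftarrow\eta\Sigma+\frac1k\sum_iC_i$ and $z\leftarrow\frac12z+\frac1{2k}\sum_im_i$.
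> 3. Draw $U_0\sim\nu$. For $j=1,\dots,N$, set $y=U_{j-1}+N(0,\tau\Sigma)$ and draw $U_j\sim\nu_y$.
> 4. Return $\widehat m=\frac1N\sum_{j=1}^NU_j$ and $\widehat C=\Sigma$.
>
> *Figure 1: The estimator, written with exact samples. The point $z$ is used only to center the penalty in Section 4.3.*

Each round improves the guess and preserves a known ellipsoid of the same shape inside $K$.

**Lemma 4.5.** *Suppose a round starts with $\Sigma\approx_uC_\nu$ and $\mathcal E(z,\Sigma/(64k))\subseteq K$. With probability at least $1-1/(100J)$, the updated values $\Sigma',z'$ satisfy*
$$\Sigma'\approx_{(1+\eta)^2(1+\eta u)}C_\nu\qquad\text{and}\qquad\mathcal E(z',\Sigma'/(64k))\subseteq K .$$

*Proof.* Use coordinates in which $\Sigma=I$. By Fact 2.4(iv), Lemma 2.5(a) applies to $\nu$ with $t=\kappa u$ and $h=\tau$. Applied to linear functions, together with the law of total variance, it gives
$$(1+\eta u)^{-1}C_\nu\preceq\mathbb E\,C_{\nu_Y}\preceq C_\nu .$$
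Put $W_i=\eta I+C_{\nu_{Y_i}}$. Since $I\preceq uC_\nu$, we get $\mathbb EW_i\approx_{1+\eta u}C_\nu$. By Fact 2.4(v),
$$W_i\preceq(\eta+\tau)I\preceq(1+\tau/\eta)\,\mathbb EW_i .$$
Fact 2.3 therefore gives $\frac1k\sum_iW_i\approx_{1+\eta}\mathbb EW_1$, except with probability $1/(200J)$. By Fact 2.4(vi), with the same failure probability, all $i$ satisfy
$$C_i\approx_{1+\eta}C_{\nu_{Y_i}},\qquad\|m_i-m_{\nu_{Y_i}}\|_{C_{\nu_{Y_i}}}\le\eta .$$
Then $\Sigma'\approx_{1+\eta}\frac1k\sum_iW_i$, and the first claim follows.

Since $\sqrt{1+\eta}/4+\eta\le1/3$, Fact 2.4(i) gives $\mathcal E(m_i,C_i/16)\subseteq K$. By convexity, $K$ contains
$$\tfrac12\,\mathcal E(z,\Sigma/(64k))+\tfrac1{2k}\textstyle\sum_i\mathcal E(m_i,C_i/16).$$
The support function of this set, measured from $z'$, is
$$\frac1{8\sqrt k}\Big[\big(\tfrac14w^\top\Sigma w\big)^{1/2}+\sum_i\big(\tfrac1kw^\top C_iw\big)^{1/2}\Big]\ge\frac{(w^\top\Sigma'w)^{1/2}}{8\sqrt k}.$$
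This proves the second claim. ∎

Iterating gives the accuracy of the estimator.

**Lemma 4.6.** *With probability at least $0.98$, the inclusion $\mathcal E(z,\Sigma/(64k))\subseteq K$ holds throughout* MOMENTS, *and $\mathcal M(\widehat m,\widehat C)\approx_{1+O(\eta)}\mathcal M_\nu$.*

*Proof.* By Lemma 4.4, the hypotheses of Lemma 4.5 hold initially with $u=\max(T,16n^2)$. The affine map $u\mapsto(1+\eta)^2(1+\eta u)$ has slope below $1/2$ and fixed point at most $1+4\eta$. So with probability at least $0.99$, every round succeeds and the final matrix satisfies $\Sigma\approx_{1+5\eta}C_\nu$.

Condition on such an outcome of Step 2. The chain $(U_j)$ is stationary. In coordinates where $\Sigma=I$, Lemma 2.5(a) applies with $t=2\kappa\le\tau=h$. Hence $|\operatorname{Cov}(f(U_i),f(U_j))|\le2^{-|i-j|}\operatorname{Var}_\nu f$. Summing over $i$, $j$ and the coordinates $f$ of $C_\nu^{-1/2}x$ gives
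$$\mathbb E\|\widehat m-m_\nu\|_{C_\nu}^2\le3n/N .$$
For $N\ge300n/\eta^2$, the error exceeds $\eta$ with probability at most $0.01$. Now apply Lemma 2.1(a). ∎

### 4.3 Implementation and Query Count

*Proof of Proposition 4.1.* MOMENTS draws $N_1=Jk+1$ points from $\nu$ and $N_2=N_1N$ points from the laws $\nu_y$. Every one of these points has marginal law $\nu$.

**Bounded samples.** A change of variables gives
$$\mathbb E_\nu e^{Q/2}=2^{n/2}Z^{-1}\int_{K/\sqrt2}e^{-Q}\le2^{n/2}.$$
For a noise vector $\xi\sim N(0,\tau\Sigma)$, the same bound holds with $\|\xi\|_\Sigma^2/(2\tau)$ in place of $Q$. Put
$$B=n+2\log(200(N_1+N_2))=O(n+\lambda).$$
With probability at least $0.99$, every drawn point has $Q\le B$ and every noise vector has $\|\xi\|_\Sigma^2/(2\tau)\le B$. Call a run *good* if this event and the event of Lemma 4.6 both hold. This has probability at least $0.97$. In a good run $Q(z)\le B$, because $z$ is a convex combination of $0$ and drawn points.

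**Rejection.** Produce every sample by rejection, as in Lemma 4.3. For $\nu$, use the penalty (4.1) with center $0$ and $\Gamma=2n$. For $\nu_y$, use center $z$ and $\Gamma=2(n+B)$.

Consider any round, or Step 3, that starts with $Q(z)\le B$ and $\mathcal E(z,\Sigma/(64k))\subseteq K$. Conditionally on the history up to its start, each $y$ it uses has law $\nu*N(0,\tau\Sigma)$. So each of its samples takes at most two trials in expectation. Abort if the total number of trials for $\nu$ exceeds $200N_1$, or the total for the laws $\nu_y$ exceeds $200N_2$. By Markov's inequality, the probability that an otherwise good run is aborted is at most $0.02$.

**Cost of a trial.** Implement each trial by Lemma 4.2, with error $1/(20000(N_1+N_2))$. For $\widetilde\nu$ we have $G=2n$, $t=T$ and $a=0$. Such a trial costs $O(n^2T\lambda^{O(1)})$ queries.

For $\widetilde\nu_y$, use the coordinates $\Sigma^{-1/2}(x-z)$. In a good run we may take $G=16\sqrt k\,(n+B)$ and $t=\tau$. To bound $D$, note that in the original coordinates the mean $a$ of the Gaussian factor minimizes $Q(x)+\|x-y\|_\Sigma^2/(2\tau)$. Comparing with the point from which $y$ was generated gives $Q(a)\le2B$. Since $\Sigma\succeq\eta^JI$,
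$$\|a-z\|_\Sigma\le D:=4\eta^{-J/2}\sqrt{TB},\qquad\log D=O(\lambda).$$
Such a trial costs $O(n^2\lambda^{O(1)})$ queries.

All these parameters are fixed in advance. So every execution, good or not, costs
$$O\big((N_1n^2T+N_2n^2)\lambda^{O(1)}\big)=O(n^2T\lambda^{O(1)}),$$
where we used $T\ge n$. Couple the implemented trials with the exact ones for as long as the hypotheses of Lemma 4.2 hold. This loses at most another $0.01$ in probability. Thus one run satisfies $\mathcal M(\widehat m,\widehat C)\approx_\alpha\mathcal M_\nu$ with probability at least $0.94$, for a known $\alpha=1+O(\eta)$.

**Amplification.** Choose $\eta$ so that $\alpha^3\le1+\varepsilon$, and make $O(\log(2/\delta))$ independent runs. An aborted run outputs $(0,I)$. Return an output whose moment matrix is within a factor $\alpha^2$ of those of more than half of the outputs, or $(0,I)$ if there is none.

With probability at least $1-\delta$, more than half of the runs are accurate. Then every accurate output qualifies. Also, every qualifying output is within $\alpha^2$ of an accurate one, and hence within $\alpha^3$ of $\mathcal M_\nu$. ∎

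## 5 Rounding a General Body

We first compare $\nu$ with the uniform law $\pi$ on $K$, and then iterate Proposition 4.1.

### 5.1 Comparison with the Uniform Law

Keep the setting of Section 4, and let $\rho^2=\mathbb E_\pi\|X\|^2$. The first lemma bounds the size of $K$ after $\nu$ has been normalized.

**Lemma 5.1.** *There is a universal constant $c_1$ such that, for every $s\in(0,1]$,*
$$\big(\mathbb E_\pi\|X-m_\nu\|_{C_\nu}^2\big)^{1/2}\le\frac{c_1}s\Big(\sqrt n+\frac{s^2\rho^2}T+n\log\frac1s\Big).$$

*Proof.* Write $m=m_\nu$ and $C=C_\nu$, and let $\pi_s$ be uniform on $sK\subseteq K$. Since $Z\le\operatorname{Vol}(K)$,
$$\mathrm{KL}(\pi_s\|\nu)=\mathbb E_\pi Q(sX)+\log\frac Z{s^n\operatorname{Vol}(K)}\le\frac{s^2\rho^2}{2T}+n\log\frac1s .$$
Integrating the tail bound in Fact 2.4(iii) gives $\mathbb E_\nu e^{\|X-m\|_C/(2c_0)}\le e^{\sqrt n/2}+1\le e^{\sqrt n}$. By (2.1),
$$\mathbb E_\pi\|sX-m\|_C\le2c_0\big(\sqrt n+\mathrm{KL}(\pi_s\|\nu)\big).$$
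Now $s(X-m)=(sX-m)+(1-s)m$, and Lemma 4.4 gives $(1-s)\|m\|_C\le4n\log(1/s)$. This bounds $s\,\mathbb E_\pi\|X-m\|_C$. Fact 2.4(ii) converts the first moment into the second. ∎

The second lemma removes the Gaussian factor once $\rho^2/T$ is small.

**Lemma 5.2.** *If $\zeta=\rho^2/(2T)<1$, then $(1-64\sqrt\zeta)\,\mathcal M_\pi\preceq\mathcal M_\nu\preceq(1-\zeta)^{-1}\mathcal M_\pi$.*

*Proof.* We have $d\nu/d\pi=e^{-Q}/\mathbb E_\pi e^{-Q}$ and $1-\zeta\le\mathbb E_\pi e^{-Q}\le1$. This gives the upper bound. For affine $f$, use Cauchy–Schwarz, the inequality $(1-e^{-Q})^2\le Q$, and Fact 2.4(ii):
$$\mathbb E_\pi f^2-\mathbb E_\nu f^2\le\mathbb E_\pi[f^2(1-e^{-Q})]\le(\zeta\,\mathbb E_\pi f^4)^{1/2}\le64\sqrt\zeta\,\mathbb E_\pi f^2 .\qquad∎$$

### 5.2 The Algorithm and Its Complexity

> **ROUND$(K,x_0,r,R,\beta)$**
>
> 1. Set $L=\log(2+nR/r)$, $T=c_3nL$ and $j_*=\lceil\log_2(R/r)\rceil$, where $c_3$ is a sufficiently large universal constant. Set $F_0(x)=(x-x_0)/r$.
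> 2. For $j=0,\dots,j_*$:
>    - Apply Proposition 4.1 to the body $F_j(K)$, with $\varepsilon=10^{-6}$ and $\delta=\beta/(j_*+1)$, to obtain $(\widehat m,\widehat C)$.
>    - Set $F_{j+1}(x)=4\widehat C^{-1/2}(F_j(x)-\widehat m)$.
> 3. Set $\mathcal T=F_{j_*+1}/4$, and write $\mathcal T^{-1}(y)=Ay+b$. Return $\mathcal T$ and $\widehat M=AA^\top+bb^\top$.
>
> *Figure 2: The rounding algorithm.*

*Proof of Theorem 1.* There are $j_*+1=O(L)$ calls, each limited to $O(n^3L^{O(1)}\log(2/\delta))$ queries. This gives the stated bound. We show below that each call meets its hypothesis $B(0,1)\subseteq F_j(K)$ if the earlier calls succeed. Hence all calls succeed with probability at least $1-\beta$, and we argue on that event.

**One iteration.** Let $\rho_j^2=\mathbb E_{x\sim F_j(K)}\|x\|^2$. Initially $B(0,1)\subseteq F_0(K)$ and $\rho_0\le R/r$. Let $\nu$ be the restricted Gaussian on $F_j(K)$. Lemma 2.1(b) gives
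$$\widehat C\approx_{1+\varepsilon}C_\nu,\qquad\|\widehat m-m_\nu\|_{\widehat C}\le\sqrt{2\varepsilon}.$$
By Fact 2.4(i), $\mathcal E(\widehat m,\widehat C/16)\subseteq\mathcal E(m_\nu,C_\nu/9)\subseteq F_j(K)$. Therefore $B(0,1)\subseteq F_{j+1}(K)$. The same two estimates and Lemma 5.1 give, with $c_2=5c_1+1$,
$$\rho_{j+1}\le\frac{c_2}s\Big(\sqrt n+\frac{s^2\rho_j^2}T+n\log\frac1s\Big)\qquad(0<s\le1). \tag{5.1}$$

**Contraction.** Take $c_3\ge32c_2^2$, and put $H=T/(4c_2)\ge8c_2nL$. We prove by induction that
$$\rho_j\le\max(R/r,\,2c_2\sqrt n)\qquad\text{and}\qquad\rho_{j+1}\le\rho_j/2+c_2\sqrt n .$$
The two bounds at $j$ imply the first bound at $j+1$. It therefore suffices to derive the second bound from the first.

If $\rho_j\le H$, take $s=1$ in (5.1). This gives $\rho_{j+1}\le c_2\sqrt n+\rho_j/4$.

If $\rho_j>H$, take $s=H/\rho_j$. In this case $\rho_j\le R/r$, so $\log(1/s)\le L$. Then (5.1) gives
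$$\rho_{j+1}\le\frac{\rho_j}4+\frac{2c_2nL}H\rho_j\le\frac{\rho_j}2 .$$

**The last call.** It follows that $\rho_{j_*}\le2^{-j_*}R/r+2c_2\sqrt n\le3c_2\sqrt n$. So Lemma 5.2 applies to $F_{j_*}(K)$ with $\zeta\le9c_2^2/(2c_3)$. For $c_3$ large enough, it gives $\mathcal M_\nu\approx_{1+\varepsilon}\mathcal M_\pi$. The last output therefore satisfies
$$\mathcal M(\widehat m,\widehat C)\approx_{1+3\varepsilon}\mathcal M_\pi .$$

In the original coordinates, the estimated mean and covariance are $b$ and $AA^\top$. Comparing upper left blocks gives $\widehat M\approx_{1+3\varepsilon}\mathbb E_{x\sim K}[xx^\top]$, which implies item 1.

By Lemma 2.1(b), the body $\mathcal T(K)$ has covariance within a factor $1+3\varepsilon$ of $I$, and its mean has norm at most $\sqrt{6\varepsilon}<1/250$. This gives item 2.

Item 3 follows from item 2 and Fact 2.4(i), because $1.01^{-1/2}-1/250>0.99$ and $1.01n+250^{-2}\le1.02n$. ∎

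*Proof of Corollary 1.1.* Suppose a convex body contains the unit ball and has $\mathbb E\|x\|^2=O(n)$. Then [CV18, Theorem 1.1] estimates its volume within a factor $1\pm\varepsilon$, with probability at least $7/8$, using $O(n^3\varepsilon^{-2}\log^{O(1)}(2n/\varepsilon))$ queries. Run ROUND with $\beta=1/8$, apply that algorithm to $\mathcal T(K)/0.99$, and divide by the absolute determinant of the linear part of $\mathcal T/0.99$. ∎

### 5.3 Remarks on the Variance

The choice $T=\Theta(nL)$ meets two requirements. The bound (5.1) contracts at every scale once $T$ dominates the entropy cost $n\log(1/s)$ of shrinking $K$. A cold-start sample costs $\widetilde O(n^2T)$ queries, which remains nearly cubic at this value of $T$.

The counterexamples in [ACO26] show that a large cooling step can destroy well-roundedness. They do not affect this proof, because Proposition 4.1 makes no assumption on the second moment of $\nu$.
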